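# Recursive Causal Structure Learning with Latent Variables and Selection Bias Beyond Small Markov Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of conditional independence (CI) tests needed to learn a causal MAG on $n$ observed variables, up to Markov equivalence. The recursive algorithm L-MARVEL of Akbari et al. uses $O(n^2+n(\Delta^+)^22^{\Delta^+})$ tests. Since $\Delta^+$ counts a whole district, it can be of order $n$ in a graph of degree two. We give a sound and complete recursive algorithm that temporarily marginalizes a few variables in order to cut districts apart. Under the same assumptions, it uses $O(\kappa^22^\kappa n^2\log n)$ tests, where $\kappa$ is a new parameter, the *screening width*. The width is at most $\max\{1,\Delta^+\}$ and stays bounded on natural classes with arbitrarily large districts. We also prove a lower bound for all constraint-based methods, randomized ones included. For $\log n\le\kappa\le\sqrt n$, it matches the upper bound up to a factor polynomial in $\kappa$.

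## 1 Introduction

Observational data often omit relevant variables, and samples are often selected in a way that depends on the variables under study. The conditional independences in such data are described by a maximal ancestral graph (MAG) [11]. Constraint-based methods recover its Markov equivalence class from CI tests, and the number of tests limits the size of the systems they can handle.

FCI [14, 16] is sound and complete but may perform exponentially many tests. RFCI [4] is faster and gives up completeness. FCI+ [3] is complete and uses $O(n^{2(D+2)})$ tests on graphs of maximum degree $D$, so its exponent grows with the degree. For DAGs, Franquesa Monés et al. [5] obtain $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Recent work with latent variables includes divide-and-conquer methods [6] and local methods [7].

A fixed exponent of $n$ is achieved by the recursive approach, introduced for DAGs in [8]. Akbari, Mokhtarian, Ghassami and Kiyavash [1] extended it to MAGs. Their algorithm L-MARVEL repeatedly deletes a *removable* variable after searching through its Markov boundary, and it performs
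$$O\big(n^2+n(\Delta^+)^22^{\Delta^+}\big)\tag{1}$$
tests. Here $\Delta^+$ bounds the combined number of parents, undirected neighbors, district members and parents of district members of a vertex. The later unified treatment [9] gives the same bound.

The weakness of (1) is that local confounding can produce a large district. In the path
$$X_1\leftrightarrow X_2\leftrightarrow\cdots\leftrightarrow X_n,$$
every Markov boundary contains all the other variables, and L-MARVEL performs at least $2^{n-2}$ tests. Yet if $X_4$ is marginalized, the boundary of $X_1$ shrinks to $\{X_2,X_3\}$. We cannot discard $X_4$ for good, because its edges must be learned too. We can, however, hide it while answering one question and hide another variable for the next. This paper turns that observation into an algorithm.

Our contributions are the following.

- We define *screens*, which generalize Markov boundaries, and the screening width $\kappa\le\max\{1,\Delta^+\}$. Adjacency and removability can be decided inside small screens even when the Markov boundary is large (Theorem 1).
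- We give a sound and complete algorithm that performs $O(\kappa^22^\kappa n^2\log n)$ tests without knowing $\kappa$ (Theorem 2). For multivariate regression chain graphs with at most $d$ arrowheads at each vertex, this is $O(d^28^dn^2\log n)$. On that class, (1) can be exponential in $n$, and the exponent of the FCI+ bound grows with the degree.
- We prove that $\Omega(n^2+k^{-4}2^kn^{2-36/k})$ tests are necessary for width at most $k\le\sqrt n$ (Theorem 3). Thus the product $2^\kappa n^2$ cannot be replaced by a sum of the form (1).

The recursive scheme and the notion of removability come from [1, 8], and our removability test adapts Theorem 2 of [1]. Graphs that mix conditioning with marginalization appear in the partial inversion calculus of [15]. We find screens with universal families [10], in the manner of random separation [2].

Section 2 fixes notation and states the problem. Section 3 presents the algorithm and both bounds. The proofs are in the appendices.

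## 2 Preliminaries and problem description

### 2.1 Terminology

We use the standard notions of ancestral graph, m-separation ($\perp$), MAG and partial ancestral graph (PAG) [1, 11, 16]. In an ancestral graph, an arrowhead at $X$ on an edge between $X$ and $Y$ implies that $X$ is not an ancestor of $Y$. A vertex with an undirected edge has no arrowheads.

We write $Pa$, $Ch$, $Sp$ and $N$ for parents, children, spouses and undirected neighbors. The ancestors $Anc(\mathbf U)$ and descendants $De(\mathbf U)$ of a set include the set itself. The *anterior set* $Ant(\mathbf U)$ is the smallest superset of $\mathbf U$ closed under taking parents and undirected neighbors. The *district* $Dis(X)$ consists of the other vertices joined to $X$ by bidirected paths, and
$$\Delta^+=\max_X|Pa(X)\cup Dis(X)\cup Pa(Dis(X))\cup N(X)|.$$

The subgraph of $\mathcal G$ induced by $\mathbf U$ is $\mathcal G[\mathbf U]$. A *collider path* is a path whose inner vertices, if any, are all colliders. The *augmented graph* $\mathcal G^a$ is the undirected graph joining the endpoints of every collider path. The neighbors of $X$ in $\mathcal G^a$ form its Markov boundary $Mb_{\mathcal G}(X)$. A vertex is *removable* if deleting it changes no m-separation among the other vertices. Logarithms are to base two.

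We rely on the following published results.

**Fact 1** ([11], Theorem 3.18). For disjoint sets in an ancestral graph $\mathcal G$, $\mathbf X\perp\mathbf Y\mid\mathbf W$ holds if and only if $\mathbf W$ separates $\mathbf X$ from $\mathbf Y$ in $\mathcal G[Ant(\mathbf X\cup\mathbf Y\cup\mathbf W)]^a$.

**Fact 2** ([12], Theorem 1). m-separation satisfies symmetry, decomposition, weak union, contraction, intersection and composition.

**Fact 3** ([1], Theorem 1). A vertex $X$ of a MAG fails to be removable exactly when there are distinct non-adjacent vertices $Y,Z$ satisfying one of the following.

1. $Y$ is adjacent to $X$, and $Z\in Ch(X)\cup N(X)$.
2. Some collider path $(X,V_1,\dots,V_m,Y)$ has $X,V_1,\dots,V_m\in Pa(Z)$.

In particular, a vertex with no children and no undirected neighbors is removable.

**Fact 4** ([11]). An ancestral graph is maximal if no two non-adjacent vertices $X,Y$ are joined by a collider path inside $Anc(\{X,Y\})$. Every MAG is the projection of a DAG with latent and selection variables and admits a faithful distribution.

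**Fact 5** ([16]). From the skeleton and one separating set for each non-adjacent pair, the complete FCI orientation rules produce the PAG with no further tests.

### 2.2 Problem description

An unknown DAG has observed variables $\mathcal O$, with $|\mathcal O|=n\ge2$, together with latent and selection variables. Let $\mathcal M$ be its MAG over $\mathcal O$. We assume faithfulness and correct tests, so a test of $(X,Y,\mathbf C)$ reports whether $X\perp Y\mid\mathbf C$ in $\mathcal M$. The goal is the PAG of $\mathcal M$.

We also assume that the undirected edges of $\mathcal M$ form a chordal graph. This holds automatically without selection bias. It is the hypothesis of Theorem 2 of [1], on which the guarantees of L-MARVEL rest. Proposition 3 shows that it cannot be dropped.

## 3 SCREEN Algorithm

Let $\mathcal G$ be a MAG over $\mathbf V$.

**Definition 1 (Screen).** A *screen* of $X$ is a pair $(\mathbf A,\mathbf B)$ of disjoint subsets of $\mathbf V\setminus\{X\}$ such that
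$$X\perp\mathbf V\setminus(\mathbf A\cup\mathbf B\cup\{X\})\mid\mathbf A.$$
Its *support* is $\mathbf A\cup\mathbf B$, and its *size* is $|\mathbf A|+|\mathbf B|$. It *hides* the vertices of $\mathbf B$ and *exposes* all others.

For example, $(Mb_{\mathcal G}(X),\varnothing)$ is a screen that hides nothing.

**Definition 2 (Screening width).** A collection of screens of $X$ is *covering* if any $Y,Z\in\mathbf V\setminus\{X\}$, equal or not, are both exposed by one of its members. The vertex $X$ is *$k$-screened* if its screens of size at most $k$ are covering. The *screening width* $\kappa(\mathcal M)$ is the least $k\ge1$ for which there is an ordering $X_1,\dots,X_n$ such that each $X_i$, $i<n$, is removable and $k$-screened in $\mathcal M[\{X_i,\dots,X_n\}]$.

To bound the width, traverse directed edges forwards and bidirected edges in either direction, and call the resulting strongly connected components *blocks*.

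**Proposition 1.** *(a) $\kappa(\mathcal M)\le\max\{1,\Delta^+\}$.*

*(b) Suppose that each vertex has at most $d$ arrowheads, and has at most $r$ ancestors and at most $r$ descendants in its own block. Suppose that undirected cliques have at most $\omega$ vertices. Then $\kappa(\mathcal M)\le\max\{1,\,3dr^2,\,\omega-1\}$.*

Part (b) does not restrict the size of districts, the number of children, or the length of directed paths.

The algorithm keeps a guess $k$ for the width and raises it only when no variable can be removed. It uses set families $\mathcal F_k$ and two subroutines, described in Sections 3.1 and 3.2.

> **Algorithm 1: SCREEN**
>
> 1. Set $\mathbf V\gets\mathcal O$ and $k\gets1$.
> 2. While $|\mathbf V|>1$:
>    - For each $X\in\mathbf V$, let $\Sigma_X$ collect the screens returned by **Probe**$(X,\mathbf C)$ for $\mathbf C\in\mathcal F_k$.
>    - For each $X$ with $\Sigma_X$ covering, run **Certify**$(X,\Sigma_X)$.
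>    - If some $X$ is certified removable, store its adjacencies and separating sets and delete this one vertex from $\mathbf V$. Otherwise set $k\gets k+1$.
> 3. Orient the skeleton using Fact 5.

### 3.1 Testing removability with screens

Let $\Sigma$ be a covering collection of screens of $X$. Fix any member $(\mathbf A,\mathbf B)$, and let $\mathbf K$ be its support. For each $Y,Z$, let $\mathbf K_{YZ}$ be the support of a member exposing both, and put $\mathbf K_Z=\mathbf K_{ZZ}$.

**Theorem 1.** *Suppose that the undirected part of $\mathcal G$ is chordal.*

*(a) The set $\mathbf A$ separates $X$ from every other vertex outside $\mathbf K$. A vertex $Z\in\mathbf K$ is non-adjacent to $X$ if and only if some subset of $\mathbf K_Z\setminus\{Z\}$ separates them.*

*(b) $X$ is not removable if and only if there are $Z\in\mathbf K$, $Y\in\mathbf K_Z\setminus\{Z\}$ and $\mathbf W\subseteq\mathbf K_{YZ}\setminus\{Y,Z\}$ with*
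$$Y\perp Z\mid\mathbf W\cup\{X\}\qquad\text{and}\qquad Y\not\perp Z\mid\mathbf W.\tag{2}$$

**Certify** performs all the tests in (a) and (b). For screens of size at most $k$, this takes $O(k^22^k)$ tests.

### 3.2 Screen discovery and updating screens

For a set $\mathbf C$, define
$$Dep_{\mathcal G}(X,\mathbf C)=\{Y\in\mathbf V\setminus\{X\}:\ X\not\perp Y\mid(\mathbf C\cap\mathbf V)\setminus\{X,Y\}\}.$$

**Proposition 2.** *Let $\mathbf D=Dep_{\mathcal G}(X,\mathbf C)$. Then $(\mathbf D\cap\mathbf C,\mathbf D\setminus\mathbf C)$ is a screen of $X$. If $(\mathbf A,\mathbf B)$ is any screen of $X$ with $\mathbf A\subseteq\mathbf C$ and $\mathbf B\cap\mathbf C=\varnothing$, then $\mathbf D\cap\mathbf C\subseteq\mathbf A$ and $\mathbf D\setminus\mathbf C\subseteq\mathbf B$.*

We take $\mathcal F_k$ to be a *universal* family of subsets of $\mathcal O$. This means that for all disjoint $\mathbf A,\mathbf B$ of total size at most $k$, some member contains $\mathbf A$ and avoids $\mathbf B$. There are at most $(2n+1)^k$ such pairs, and a uniformly random set serves each with probability at least $2^{-k}$. By a union bound, we can fix families with
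$$|\mathcal F_k|=O(k2^k\log n).$$
They depend only on $n$ and $k$. The explicit families of [10] may be used instead, at the cost of a factor $k^{O(\log k)}$.

**Probe**$(X,\mathbf C)$ keeps a list $\Lambda$ between calls. The list is set to $\mathbf V\setminus\{X\}$ at the start and whenever $k$ changes. A call first discards removed variables from $\Lambda$. It then tests $X\perp Y\mid(\mathbf C\cap\mathbf V)\setminus\{X,Y\}$ for successive $Y\in\Lambda$, and deletes $Y$ when the answer is independence. At the $(k+1)$-st dependence it stops and returns nothing. If it finishes the list first, it returns $(\Lambda\cap\mathbf C,\Lambda\setminus\mathbf C)$.

### 3.3 Analysis

**Theorem 2.** *SCREEN outputs the PAG of $\mathcal M$ after $O(\kappa^22^\kappa n^2\log n)$ CI tests, where $\kappa=\kappa(\mathcal M)$. Alternating its tests with those of L-MARVEL gives a sound and complete algorithm whose number of tests is*
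$$O\Big(\min\big\{\kappa^22^\kappa n^2\log n,\ \ n^2+n(\Delta^+)^22^{\Delta^+}\big\}\Big).$$

The combined bound is never worse than (1), and it can be exponentially better. Consider multivariate regression chain graphs, which are the MAGs with no undirected edge and no directed edge inside a block. They describe, for instance, multivariate processes with confounding within each time step. A PC-type algorithm for them is given in [13]. They have $r=1$ in Proposition 1(b), which yields the following.

**Corollary 1.** *A multivariate regression chain graph with at most $d\ge1$ arrowheads at each vertex is learned with $O(d^28^dn^2\log n)$ tests. Neither $d$, nor the blocks, nor membership in this class has to be known.*

We now turn to the lower bound.

**Theorem 3.** *Let $n$ be sufficiently large and $1\le k\le\sqrt n$. Suppose that a possibly randomized algorithm outputs the correct PAG with probability at least $2/3$ on every $n$-vertex MAG of width at most $k$ with no undirected edges. Then its worst-case number of CI tests is*
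$$\Omega\big(n^2+k^{-4}\,2^k\,n^{2-36/k}\big).$$

For $k\ge\log n$ we have $n^{36/k}=O(1)$, so Theorems 2 and 3 differ by a factor $O(k^7)$. For smaller $k$ they differ by $2^{O(\sqrt{\log n})}=n^{o(1)}$. To see this, use the first term of the lower bound when $k\le6\sqrt{\log n}$ and the second term otherwise.

Finally, both chordality and the covering requirement are needed.

**Proposition 3.** *(a) A deterministic algorithm that is correct on all MAGs, chordal or not, performs at least $2^{n-2}$ tests on some DAG with $\Delta^+\le2$.*

*(b) Suppose that Definition 2 asked only for one screen of size at most $k$ at each step, where $2\le k\le n-2$. Learning the resulting class deterministically would take at least $\binom{n-2}{k}-1$ tests.*

## 4 Concluding Remarks

Recursive learning does not require small Markov boundaries. It is enough that a boundary can be made small by hiding a few variables while any given pair stays exposed. In the range of Theorem 3, the resulting complexity is $2^\kappa n^2$ up to a factor $\kappa^{O(1)}n^{o(1)}$.

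These results concern correct CI tests. The probes may condition on many variables, as does the total conditioning step used to initialize L-MARVEL. We have not analyzed finite-sample behavior.

# Appendix

## A Screening width

**Lemma 1.** *Let $\mathbf U\subseteq\mathbf V$. If $\mathbf X\perp\mathbf Y\mid\mathbf W$ in a MAG $\mathcal G$, then $\mathbf X\cap\mathbf U\perp\mathbf Y\cap\mathbf U\mid\mathbf W\cap\mathbf U$ in $\mathcal G[\mathbf U]$. The graph $\mathcal G[\mathbf U]$ is a MAG. A vertex of $\mathbf U$ that is removable and $k$-screened in $\mathcal G$ has both properties in $\mathcal G[\mathbf U]$.*

*Proof.* A path that m-connects in $\mathcal G[\mathbf U]$ given $\mathbf W\cap\mathbf U$ also m-connects in $\mathcal G$ given $\mathbf W$. This proves the first claim, and hence the maximality of the ancestral graph $\mathcal G[\mathbf U]$. It also shows that a screen $(\mathbf A,\mathbf B)$ restricts to the screen $(\mathbf A\cap\mathbf U,\mathbf B\cap\mathbf U)$. Finally, an obstruction from Fact 3 in $\mathcal G[\mathbf U]$ is also one in $\mathcal G$. ∎

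**Lemma 2.** *Suppose that $\mathbf B=De(\mathbf B)$, that no vertex of $\mathbf B$ has an undirected edge, and that $X\notin\mathbf B$. Put $\mathcal H=\mathcal G[\mathbf V\setminus\mathbf B]$. Then $(Mb_{\mathcal H}(X),\mathbf B)$ is a screen of $X$. If $X$ has no children and no undirected neighbors, then*
$$Mb_{\mathcal H}(X)\subseteq Pa(X)\cup Dis_{\mathcal H}(X)\cup Pa(Dis_{\mathcal H}(X)).$$

*Proof.* We have $Ant(\mathbf V\setminus\mathbf B)=\mathbf V\setminus\mathbf B$, so Fact 1 gives the first claim. Under the additional hypothesis, every collider path from $X$ starts with an arrowhead at $X$. All its edges are therefore bidirected, except that the last one may point back towards $X$. ∎

**Proof of Proposition 1.** We build the ordering one vertex at a time. Let $\mathcal G$ be the remaining induced subgraph. The bounds $\Delta^+,d,r,\omega$ still hold in it.

If $\mathcal G$ has no arrowheads, it is chordal and has a vertex $X$ whose neighbors form a clique. This vertex is removable by Fact 3, and its screen $(N(X),\varnothing)$ has size at most $\min\{\Delta^+,\omega-1\}$.

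Otherwise, start from a vertex with an arrowhead and follow children and spouses to a block $\mathbf J$ that is closed under both. Every vertex of $\mathbf J$ has an arrowhead. By acyclicity, $\mathbf J$ contains a childless vertex $X$, which is removable. Lemma 2 with $\mathbf B=\varnothing$ proves (a).

For (b), given $Y,Z$, put
$$\mathbf T=\mathbf J\cap Anc(\{X,Y,Z\}),\qquad\mathbf B=De(Sp(\mathbf T)\setminus\mathbf T)\subseteq\mathbf J.$$
A vertex outside $\mathbf J$ has no ancestor in $\mathbf J$, so $|\mathbf T|\le3r$. No vertex of $Sp(\mathbf T)\setminus\mathbf T$ is an ancestor of $X$, $Y$ or $Z$, so $\mathbf B$ avoids all three.

Once $\mathbf B$ is deleted, the district of $X$ lies in $\mathbf T$. Its Markov boundary therefore lies in $Pa(\mathbf T)\cup(Sp(\mathbf T)\cap\mathbf T)$. Lemma 2 gives a screen exposing $Y,Z$ of size at most
$$\sum_{T\in\mathbf T}\big(|Pa(T)|+r|Sp(T)|\big)\le3dr^2.\qquad∎$$

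## B Proofs

### B.1 Preliminary lemmas

**Lemma 3.** *Let $(\mathbf A,\mathbf B)$ be a screen of $X$ exposing $Y,Z$, and let $\mathcal H=\mathcal G[Ant(\{X,Y,Z\})]$. Then $Mb_{\mathcal H}(X)\subseteq\mathbf A\cup\mathbf B$.*

*Proof.* Let $\mathbf R=\mathbf V\setminus(\mathbf A\cup\mathbf B\cup\{X\})$. Fact 1, applied to $X\perp\mathbf R\mid\mathbf A$, shows that $X$ has no neighbor from $\mathbf R$ in $\mathcal G[Ant(\mathbf V\setminus\mathbf B)]^a$. This graph contains $\mathcal H^a$, because $X,Y,Z\notin\mathbf B$. ∎

The next lemma is the D-SEP property that underlies FCI [14].

**Lemma 4.** *Let $U,V$ be non-adjacent in a MAG $\mathcal G$, and let $\mathcal H=\mathcal G[Ant(\{U,V\})]$. Then $V\notin Mb_{\mathcal H}(U)$ and $U\perp V\mid Mb_{\mathcal H}(U)$.*

*Proof.* Some set separates $U$ and $V$, so by Fact 1 they are non-adjacent in a supergraph of $\mathcal H^a$. The neighbors of $U$ therefore separate it from $V$ in $\mathcal H^a$. These neighbors lie in $Ant(\{U,V\})$, so Fact 1 gives the claim. ∎

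### B.2 Main results

**Proof of Theorem 1.** In (a), the first statement follows from Definition 1. For a non-adjacent $Z$, Lemma 4 gives a separating set, and Lemma 3 places it inside $\mathbf K_Z$. Adjacent vertices have no separating set.

For (b), suppose first that $X$ is removable and $Y\perp Z\mid\mathbf W\cup\{X\}$. By Lemma 1, $Y\perp Z\mid\mathbf W$ holds after $X$ is deleted. By removability it holds in $\mathcal G$. Thus (2) is impossible.

Now suppose that $X$ is not removable. We claim that there are non-adjacent $Y,Z$ of one of two types.

- Type I: some collider path $(X,V_1,\dots,V_m,Y)$, $m\ge0$, has $X,V_1,\dots,V_m\in Pa(Z)$, and $Z\notin Anc(Y)$.
- Type II: $Y,Z\in N(X)$.

Take a pair from Fact 3. If condition 2 holds with $m\ge1$, the arrowhead at $V_m$ gives $V_m\notin Anc(Y)$. Hence $Z\notin Anc(Y)$, and the pair has type I. Otherwise condition 1 holds, and there are two cases.

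- If $Z\in N(X)$, then $Y$ is an undirected neighbor or a child of $X$. The former gives type II. The latter gives type I after exchanging $Y$ and $Z$.
- If $Z\in Ch(X)$, the pair has type I unless $Z\in Anc(Y)$. In that event the edge between $X$ and $Y$ must be $X\to Y$, and exchanging $Y$ and $Z$ gives type I.

In both types $Z$ is adjacent to $X$, so $Z\in\mathbf K$. Put $\mathcal H=\mathcal G[Ant(\{X,Y,Z\})]$, so that $Y\in Mb_{\mathcal H}(X)$. The screen chosen for $Z$ either hides $Y$ or exposes both $Y$ and $Z$. In either case $Y\in\mathbf K_Z$, in the second case by Lemma 3.

Since $Y-X-Z$ is a path in $\mathcal H^a$, Fact 1 shows that no set omitting $X$ separates $Y$ and $Z$. By Lemma 3, it remains to find $\mathbf W\subseteq Mb_{\mathcal H}(X)\setminus\{Y,Z\}$ such that $\mathbf W\cup\{X\}$ separates them.

*Type I.* Here $\mathcal H=\mathcal G[Ant(\{Y,Z\})]$. Take $\mathbf W=Mb_{\mathcal H}(Z)\setminus\{X\}$. By Lemma 4, $Y\notin\mathbf W$ and $\mathbf W\cup\{X\}$ separates $Y$ and $Z$.

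A child of $Z$ in $\mathcal H$ would be an ancestor of $Y$ or of $Z$, which is impossible. Also, $Z$ has a parent and hence no undirected edge. Every edge of $\mathcal H$ at $Z$ therefore has an arrowhead at $Z$.

Consider a collider path in $\mathcal H$ from $Z$ to some $W\in\mathbf W$. If it contains $X$, take its part from $X$ to $W$. Otherwise prefix the edge $X\to Z$. Either way we obtain a collider path from $X$ to $W$, as required.

*Type II.* Take $\mathbf W=N(X)\setminus\{Y,Z\}$. The anterior set of $\mathbf W\cup\{X,Y,Z\}$ induces the undirected component of $X$, which is its own augmented graph. Suppose that it contains a path from $Y$ to $Z$ avoiding $\mathbf W\cup\{X\}$. A shortest such path, together with $X$, is a chordless cycle of length at least four. This contradicts chordality, so Fact 1 gives the separation. ∎

**Proof of Proposition 2.** Split $\mathbf V\setminus(\mathbf D\cup\{X\})$ into its part $\mathbf R_1$ inside $\mathbf C$ and its part $\mathbf R_2$ outside $\mathbf C$. Repeated use of intersection gives $X\perp\mathbf R_1\mid\mathbf D\cap\mathbf C$. Composition gives $X\perp\mathbf R_2\mid(\mathbf D\cap\mathbf C)\cup\mathbf R_1$. Contraction now proves the first claim.

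For the second claim, let $\mathbf R=\mathbf V\setminus(\mathbf A\cup\mathbf B\cup\{X\})$ and $Y\in\mathbf R$. Then $(\mathbf C\cap\mathbf V)\setminus\{X,Y\}$ is the union of $\mathbf A$ and a subset of $\mathbf R\setminus\{Y\}$. Decomposition and weak union, applied to $X\perp\mathbf R\mid\mathbf A$, give $Y\notin\mathbf D$. Hence $\mathbf D\subseteq\mathbf A\cup\mathbf B$. ∎

**Proof of Theorem 2.** *Correctness.* We show by induction that $\mathcal M[\mathbf V]$ and $\mathcal M$ have the same m-separations over the current set $\mathbf V$. Suppose this has held so far.

By Lemma 1, $Dep_{\mathcal M[\mathbf V]}(X,\mathbf C)$ can only shrink as $\mathbf V$ shrinks, so the list kept by Probe always contains it. Consequently, Probe returns a result exactly when this set has size at most $k$, and the result is the screen of Proposition 2.

By Theorem 1, only removable vertices are deleted, which maintains the invariant. The same theorem shows that the stored adjacencies and separating sets are correct. Each pair is settled when its first member is deleted, so Fact 5 gives the PAG.

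*Termination.* Suppose that $k=\kappa$ and $|\mathbf V|>1$. Let $X$ be the first vertex of $\mathbf V$ in an ordering that attains the width. By Lemma 1, $X$ is removable and $k$-screened in $\mathcal M[\mathbf V]$.

For any $Y,Z$, take a screen $(\mathbf A,\mathbf B)$ of size at most $k$ exposing both. Some $\mathbf C\in\mathcal F_k$ contains $\mathbf A$ and avoids $\mathbf B$. By Proposition 2, Probe$(X,\mathbf C)$ returns a screen exposing both. Thus $\Sigma_X$ is covering and a vertex is deleted. Hence $k$ never exceeds $\kappa$.

*Number of tests.* There are at most $n$ iterations for each value of $k$. Over these iterations, a fixed pair $(X,\mathbf C)$ receives at most $n$ answers of independence, since each one shortens its list. It receives at most $n(k+1)$ answers of dependence. Certify is called at most $n^2$ times. The total is
$$\sum_{k=1}^{\kappa}\Big(n^2(k+2)|\mathcal F_k|+O(n^2k^22^k)\Big)=O(\kappa^22^\kappa n^2\log n).$$
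Alternating with L-MARVEL until one of the two algorithms stops costs at most a constant times the smaller count. ∎

### B.3 The lower bound

We construct a graph made of stages that a learner must discover in order. To enter a stage, a test must use one of a few hidden vertices as an endpoint, contain one hidden set of $h$ vertices, and avoid another.

**Construction.** Let $h\ge1$ and $L=2^\ell$ satisfy
$$L\ge4h\,n^{3/h},\qquad n\ge720L,\tag{3}$$
and put $m=\lfloor n/(24L)\rfloor$. For $j=1,\dots,m$, *stage* $j$ has the following parts.

- There are $L$ disjoint *arms* $x\leftrightarrow g^1\leftrightarrow g^2\leftrightarrow g^3$. We call $x$ a *tip* and call $x,g^1,g^2$ *outer*. The tips of the stage form the set $\mathbf T_j$.
- There is a set $\mathbf A_j$ of $h$ vertices, each a parent of every outer vertex of the stage.
- For each $s\in\{1,2,3\}$, there is a complete binary tree of depth $\ell$, directed towards its root $t_j^s$. Its leaves are the $L$ vertices $g^s$, and its inner vertices are new.
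- Each root $t^s_j$ has a set $\mathbf D_j^s$ of $h$ new children. If $j>1$, it is also a parent of every vertex of $\mathbf T_{j-1}$.

Add a complete DAG on a set $\mathbf P$ of $h$ new vertices. A stage has $7L+4h-3$ vertices, so fewer than $12Lm\le n/2$ vertices have been used. The remaining $q>n/2$ vertices form the *spine*
$$b_1\leftrightarrow b_2\leftrightarrow\cdots\leftrightarrow b_q,$$
with additional edges $b_i\to b_{i+4}$. The last four spine vertices are parents of all tips. Hence every spine vertex is an ancestor of every tip.

Join each non-outer stage vertex by a bidirected edge to a spine vertex of its own. Assign the spine vertices in increasing order, stage by stage. Within stage $j$, take first $\mathbf A_j$, then the vertices $g^3$, then the inner tree vertices with parents before children, and finally the sets $\mathbf D_j^s$.

The non-outer vertices of the whole graph form the *core*. Make each vertex of $\mathbf P$ a parent of every core vertex outside $\mathbf P$. Call the result $\mathcal M^*$. Its bidirected edges form a tree.

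**Lemma 5.** *$\mathcal M^*$ is a MAG of width at most $2h+\ell+20$. Its vertices of degree at least $n/2$ are exactly those of $\mathbf P$.*

*Proof.* *The graph is ancestral.* There are no directed cycles. The proper descendants of $b_i$ are the tips and the later spine vertices with index congruent to $i$ modulo $4$. No stage vertex is an ancestor of a spine vertex. The proper descendants of a vertex $g^s$ of stage $j$ lie in its tree, in $\mathbf D_j^s$ and in $\mathbf T_{j-1}$. Tips are childless. Thus no vertex is an ancestor of one of its spouses.

*The graph is maximal.* Suppose that non-adjacent $X,Y$ are joined by a collider path $(X,V_1,\dots,V_a,Y)$ inside $Anc(\{X,Y\})$. The arrowheads force $V_1\in Anc(Y)\setminus Anc(X)$ and $V_a\in Anc(X)\setminus Anc(Y)$. An edge $X\to V_1$ would give $V_a\in Anc(Y)$, and the other end is symmetric. So the path is bidirected.

If $X$ is a tip, the path passes through $g^1,g^2,g^3$ on its arm, and all three must be ancestors of $Y$. Then $Y$ is a tip of the preceding stage. The same argument applied to $Y$ gives a contradiction, so neither endpoint is a tip.

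Inner vertices of the path have two spouses, so they lie on the spine or on arms. Each of $X,Y$ is a proper descendant of such a vertex, and is therefore a spine vertex, an inner tree vertex or a member of some $\mathbf D^s_j$. The bidirected path between two such vertices has all its inner vertices on the spine. Their descendants $X,Y$ are then on the spine too, say $X=b_i$ and $Y=b_{i'}$ with $i'\ge i+2$. But $b_{i'-1}\notin Anc(b_i)$, a contradiction. Fact 4 gives maximality.

*Width.* We delete only childless vertices, and we obtain screens from Lemma 2.

First delete $\mathbf T_1,\dots,\mathbf T_m$ in this order. When a tip of stage $j$ is deleted, the three sets $De(g^s)$ of its arm are disjoint, and each has size $h+\ell+1$. Given $Y,Z$, hide one of these sets that contains neither. The Markov boundary of the tip then lies among $g^1$, $g^2$, $\mathbf A_j$, three roots and four spine vertices. The screen has size at most $2h+\ell+10$.

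Next, for $i=q,\dots,1$, delete the bidirected branch attached to $b_i$, starting from its far end, and then delete $b_i$. A branch has at most three vertices. The order of attachment ensures that each deleted vertex is childless.

Given $Y,Z$, hide one of $b_{i-1},b_{i-2},b_{i-3}$ that differs from both. These three vertices are currently childless. If $i\le3$, hide nothing. The vertex being deleted and its district now lie within three consecutive spine vertices and their branches, which is at most 12 vertices. Their parents lie in $\mathbf P$, in at most one set $\mathbf A_j$, and among at most 9 further vertices. The screen has size at most $2h+21\le2h+\ell+20$.

Finally, delete $\mathbf P$ in reverse topological order, with screens of size less than $h$.

*Degrees.* Vertices of $\mathbf P$ have degree at least $q$. Spine vertices have degree at most $h+mL+5$, and tips at most $h+8$. Every other vertex has at most one neighbor on the spine, and so has degree at most $n-q$. The last three bounds are all below $n/2$. ∎

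**Answers to tests.** Fix a test $(X,Y,\mathbf C)$. Put $\mathbf U=\mathbf C\cup\{X,Y\}$ and $\mathbf T_0=\varnothing$. Define the following conditions.

- $E_0$: $\mathbf P\subseteq\mathbf U$, and $\mathbf U$ contains no tip.
- $E_j$, for $1\le j\le m$: one of $X,Y$ is an outer vertex of stage $j$, $\mathbf A_j\subseteq\mathbf U$, and $\mathbf U\cap(\mathbf D_j^s\cup\mathbf T_{j-1})=\varnothing$ for some $s$.

A walk is *open* if its inner non-colliders are outside $\mathbf C$ and its colliders are in $Anc(\mathbf U)$. An open walk between $X$ and $Y$ lies in $Anc(\mathbf U)$. Its endpoints and non-colliders form a walk in $\mathcal M^*[Anc(\mathbf U)]^a$ that avoids $\mathbf C$. By Fact 1, such a walk implies dependence.

An endpoint of the test *escapes* if it belongs to the core, or if an open path leads from it through outer vertices to a core vertex $V$ in one of two ways:

- the path has an arrowhead at $V$, and $V\in Anc(\mathbf U)$; or
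- the path has a tail at $V$, and $V\notin\mathbf C$.

Such a vertex $V$ is never in $\mathbf P$, because $\mathbf P$ has no outer neighbors.

**Lemma 6.** *(a) If $E_j$ fails, every endpoint that is an outer vertex of stage $j$ escapes.*

*(b) If $E_0$ fails, then $X\not\perp Y\mid\mathbf C$ if and only if both endpoints escape or they are joined by an open path of outer vertices.*

*Proof.* (a) If some vertex of $\mathbf A_j$ is outside $\mathbf U$, use the edge to that vertex. Otherwise $\mathbf U$ meets $\mathbf D_j^s\cup\mathbf T_{j-1}$ for every $s$. Then $g^1,g^2,g^3\in Anc(\mathbf U)$, and we follow the arm to $g^3$.

(b) Suppose that an m-connecting path meets the core. It lies in $Anc(\mathbf U)$, so its part from either endpoint to the first core vertex shows that this endpoint escapes. This proves the forward direction.

For the converse, we first note that any core vertices $V,V'\notin\mathbf P$, equal or not, are joined by an open walk with arrowheads at both ends. If some $p\in\mathbf P$ is outside $\mathbf U$, take $V\leftarrow p\to V'$. Otherwise $\mathbf U$ contains a tip, so the whole spine lies in $Anc(\mathbf U)$. We then take a bidirected walk of positive length with its inner vertices on the spine.

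Suppose that both endpoints escape. If neither is in $\mathbf P$, join their escape paths by such a walk, taking the path of a core endpoint to be trivial. The definition of escape makes the result open. If exactly one endpoint is in $\mathbf P$, use its edge into the end of the other escape path. If both are in $\mathbf P$, they are adjacent. ∎

**Lemma 7.** *Assume (3), and let $Q=\lfloor n\binom{2h}{h}/(720L)\rfloor$. Label $\mathcal M^*$ by a uniformly random bijection with $\mathcal O$. A deterministic algorithm limited to $mQ/2$ tests finds the correct PAG with probability less than $1/2$.*

*Proof.* For $0\le j\le m$, let $\sigma_j$ record the labels of

- all vertices of stages $1,\dots,j$,
- the three roots of stage $j+1$, if $j<m$, and
- the last four spine vertices.

Given $\sigma_j$, the other labels are uniformly distributed.

For an outer vertex of a stage at most $j$, the test and $\sigma_j$ determine whether it escapes and which paths in its arm are open. Indeed, $\sigma_j$ includes all neighbors of these outer vertices. It also includes all descendants of the arm and tree vertices of these stages.

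Let $R_j$ be the rule that answers by Lemma 6(b), evaluating the conditions for outer vertices of stages at most $j$ and declaring that every other endpoint escapes. It depends only on $\sigma_j$. By Lemma 6, it is correct whenever $E_0$ and all $E_i$ with $i>j$ fail.

We simulate the algorithm in phases $j=1,\dots,m$. In phase $j$, a test for which $E_j$ fails is answered by $R_{j-1}$. A test for which $E_j$ holds is a *hit*. It is answered by $R_j$ and ends the phase. A phase also ends after $Q$ tests. The simulation stops if the algorithm does.

Since $\sigma_j$ determines whether a given test satisfies $E_j$, the state at the start of phase $j$ is a function of $\sigma_{j-1}$. The *planned tests* of phase $j$ are the next tests, at most $Q$ of them, that the algorithm would make if $R_{j-1}$ gave all answers. They are also a function of $\sigma_{j-1}$. The actual tests of the phase are an initial segment of the planned ones.

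We use one counting observation. If the labels of disjoint sets $\mathbf F,\mathbf F'$ are jointly exchangeable and $\mathbf U$ is a fixed set of labels, then
$$\Pr(\mathbf F\subseteq\mathbf U,\ \mathbf F'\cap\mathbf U=\varnothing)\le\binom{|\mathbf F|+|\mathbf F'|}{|\mathbf F|}^{-1}.\tag{4}$$
This holds because, given the set of labels of $\mathbf F\cup\mathbf F'$, at most one way of splitting it works.

*Hits are rare.* Condition on $\sigma_{j-1}$ and fix a planned test of phase $j$. At least $q-4\ge n/4$ labels are unrevealed. Hence an endpoint is among the $3L$ outer vertices of stage $j$ with probability at most $24L/n$. Condition also on the labels of those outer vertices, and apply (4) to $\mathbf A_j,\mathbf D_j^s$ for each $s$. This gives
$$\Pr(E_j\mid\sigma_{j-1})\le\frac{72L}{n\binom{2h}{h}}.$$
Each phase therefore has a hit with probability at most $1/10$. By Markov's inequality, at least $m/2$ phases have a hit with probability at most $1/5$. Outside this event, completing all phases would take more than $mQ/2$ tests, so the algorithm stops within the simulation.

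*Wrong answers are rare.* A wrong answer in phase $j$ requires a planned test that satisfies $E_0$ or some $E_i$ with $i>j$. For $E_0$, apply (4) to $\mathbf P,\mathbf T_m$. For $E_i$, apply it to $\mathbf A_i,\mathbf T_{i-1}$. None of these vertices is revealed by $\sigma_{j-1}$. By (3), the probability of any wrong answer is at most
$$\frac{m^2Q}{\binom{h+L}{h}}\le\frac{n^34^h}{720\,(L/h)^h}\le\frac1{720}.$$

*The simulated output is rarely correct.* An output of the simulation is a function of $\sigma_m$. By Lemma 5, the correct PAG determines the set of labels of $\mathbf P$. Given $\sigma_m$, this is a uniform $h$-subset of $q-4+h$ labels. So the simulation outputs the correct PAG with probability at most $4/n<1/10$.

If the algorithm stops within the simulation and receives no wrong answer, the simulated run is its true run. Its success probability is therefore at most $1/5+1/720+1/10<1/2$. ∎

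**Proof of Theorem 3.** By fixing the random bits, it suffices to consider deterministic algorithms on a random input.

A graph with a single edge on a uniformly random pair has width 1. Only tests on that pair report dependence, so $T$ tests identify it with probability at most $(T+1)/\binom n2$. This gives $\Omega(n^2)$. It also proves the theorem when $k<200$ or $k^2\le36\log n$, because the second term is then $O(n^2)$.

Otherwise, set
$$h=\Big\lfloor\tfrac12\Big(k-\log k-\frac{12\log n}{k}-22\Big)\Big\rfloor.$$
Since $12\log n/k<k/3$ and $k\ge200$, we have $k/4\le h\le k/2$. Let $L$ be the least power of two that is at least $4hn^{3/h}$. Then
$$L\le4kn^{12/k}\le4n^{0.56},$$
so (3) holds for large $n$. Moreover, $\ell\le2+\log k+12\log n/k$, so $\mathcal M^*$ has width at most $k$ by Lemma 5.

By Lemma 7, the number of tests exceeds
$$\frac{mQ}{2}=\Omega\Big(\frac{n^2}{L^2}\binom{2h}{h}\Big).$$
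Finally, $\binom{2h}{h}\ge4^h/(k+1)$ and $4^h\ge2^{k-24}/(kn^{12/k})$. Substituting these and the bound on $L$ gives $\Omega(k^{-4}2^kn^{2-36/k})$. ∎

## C Excluded structures

**Proof of Proposition 3.** Fix two vertices $Y,Z$, and let $\mathbf I$ be the set of the other $n-2$ vertices.

(a) Let $\mathcal D$ be the DAG with $Y\to Z$ and with $Y\to V\leftarrow Z$ for every $V\in\mathbf I$. It has $\Delta^+\le2$. For $\mathbf W\subseteq\mathbf I$, let $\mathcal U_{\mathbf W}$ have the edges $Y-V-Z$ for $V\in\mathbf W$ and $Y\to V\leftarrow Z$ for $V\in\mathbf I\setminus\mathbf W$.

In all these graphs, two vertices of $\mathbf I$ are separated exactly by the sets containing both $Y$ and $Z$. In $\mathcal U_{\mathbf W}$, the only set separating $Y$ and $Z$ is $\mathbf W$. Thus $\mathcal U_{\mathbf W}$ is a MAG, and it differs from $\mathcal D$ on the single test $(Y,Z,\mathbf W)$. On input $\mathcal D$, a correct algorithm must perform all $2^{n-2}$ of these tests.

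(b) For $\mathbf W\subseteq\mathbf I$ with $|\mathbf W|=k$, let $\mathcal B_{\mathbf W}$ have the edges $Y\leftarrow V\to Z$ for $V\in\mathbf W$ and $Y\leftrightarrow V\leftrightarrow Z$ for $V\in\mathbf I\setminus\mathbf W$. Two vertices of $\mathbf I$ are separated exactly by the sets containing neither $Y$ nor $Z$. The only set separating $Y$ and $Z$ is $\mathbf W$. Hence these graphs are pairwise non-equivalent MAGs. Only tests on $Y,Z$ distinguish them, and an answer of dependence excludes at most one of them. So $\binom{n-2}{k}-1$ tests are needed.

Each of these graphs satisfies the weakened definition. First delete the childless vertices of $\mathbf I\setminus\mathbf W$, each with the screen $(\varnothing,\{Y,Z\})$. Then delete $Y$ and $Z$, each with the screen $(\mathbf W,\varnothing)$. The remaining vertices are isolated. ∎
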